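# Matrix-vector query complexity with preprocessing over finite fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that make $T$ matrix-vector queries to an $n\times n$ matrix over $\mathbb F_q$ and hold $s\log_2 q$ bits or qubits of precomputed advice about it. For $T=o(n)$, we show that solving linear systems in an invertible matrix with classical queries takes $s=(1\pm o(1))\,n^2/(T+1)$. With quantum queries and quantum advice it takes $s\ge(1-o(1))\,n^2/(2T+1)$. The same bounds hold for deciding whether a rank-one update makes the matrix singular. Thus the $\Omega(n)$ quantum lower bounds of Childs, Hung, and Li for linear systems and singularity survive advice of size $s=O(n)$ and fail for $s=\omega(n)$. For the trace of the product with a given matrix over $\mathbb F_2$, we determine both the classical and the quantum tradeoff to within $O(\log n)$ bits. The main tool is an inequality that bounds the mean square of a function of Fourier rank $d$ by its mean square on matrices of rank at most $d$.

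## 1 Introduction

Linear algebra problems often arrive in batches that share a matrix. It then pays to study the matrix once and keep a short summary of it, such as a preconditioner. Each later instance is solved using the summary and a few matrix-vector products. We ask how the size of the summary trades against the number of products.

Without a summary, the matrix-vector model is well studied. Sun, Woodruff, Yang, and Zhang [SWYZ19] and Braverman, Hazan, Simchowitz, and Woodworth [BHSW20] proved classical lower bounds. Childs, Hung, and Li [CHL21] considered quantum queries over a finite field. They proved $\Omega(n)$ lower bounds for the trace, determinant, rank, and linear systems, building in part on work of van Apeldoorn and Gribling [vAG18]. They also showed that the trace over $\mathbb F_2$ takes exactly $\lceil n/2\rceil$ quantum queries, and that a quantum query can simulate a query to the transpose. More recently, Childs [Chi26] proved quantum lower bounds over the reals, and Dereziński, Epperly, and Meyer [DEM26] proved classical lower bounds for approximate linear solvers. These results concern algorithms that start with no information about the matrix.

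Preprocessing has a long history in other query models. Hellman [Hel80] showed how to invert a permutation on $N$ points with $S$ bits of advice and $T$ queries, where $ST=\tilde O(N)$. Yao [Yao90] showed that this is optimal classically. Quantum lower bounds were developed in [NABT15, CGLQ20, ABCGY25]. They do not apply to linear maps, which permute $q^n$ points but can be learned with $n$ queries. There are also lower bounds for data structures that probe individual entries of a matrix [CKL18, NR20], and quantum tradeoffs for matrix problems that limit workspace rather than advice [BKW24].

**Contributions.** We determine how much advice the lower bounds of [CHL21] can tolerate. We measure advice in field elements, so $S$ bits or qubits count as $s=S/\log_2 q$. We consider three problems:

- solving $Ax=b$, where the invertible matrix $A$ is preprocessed and $b$ arrives later;
- deciding whether $A+uv^\top$ is singular, where the invertible matrix $A$ is preprocessed and $u,v$ arrive later; and
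- computing $\operatorname{tr}(B^\top A)$, where an arbitrary matrix $A$ is preprocessed and $B$ arrives later.

Table 1 summarizes the results. All the lower bounds allow quantum advice and queries to the transpose. The upper bounds use neither, and they make no errors.

| Problem | Classical queries | Quantum queries |
|---|---|---|
| Linear systems, $T=o(n)$ (Corollary 4.4) | $(1\pm o(1))\frac{n^2}{T+1}$ | between $(1-o(1))\frac{n^2}{2T+1}$ and $(1+o(1))\frac{n^2}{T+1}$ |
| Singularity, rank, or determinant after a rank-one update, $T=o(n)$ (Corollary 4.7) | $(1\pm o(1))\frac{n^2}{T+1}$ | between $(1-o(1))\frac{n^2}{2T+1}$ and $(1+o(1))\frac{n^2}{T+1}$ |
| Trace of a product over $\mathbb F_2$ (Theorem 4.8) | $(n-T)^2\pm O(\log n)$ for $T\le n$ | $(n-2T)^2\pm O(\log n)$ for $T\le n/2$ |

*Table 1: The least advice $s$ that permits a bounded-error algorithm with $T$ queries. The first two rows hold uniformly over all finite fields.*

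For linear systems we also determine what happens below the threshold. With $T=o(n)$ classical queries, the best success probability on a random invertible system is
$$q^{-\max\{0,\;n-\sqrt{(T+1)s}\}\pm o(n)}$$
(Theorem 4.3). For quantum queries, the same expression with $2T+1$ in place of $T+1$ is an upper bound. The classical optimum is attained by a preconditioned Richardson iteration.

Our lower bounds use the polynomial method [BBC+01], with the rank of a Fourier character serving as its degree. We handle quantum advice by taking traces of powers of an acceptance operator, as Marriott and Watrous do for quantum witnesses [MW05]. The main new step is Theorem 3.2. If $g$ has degree $d$, then $|g|^2$ has degree $2d$, so the usual symmetrization argument uses its values on matrices of rank up to $2d$. We show that rank $d$ suffices, at a cost of $q^{O(d)}$. This halving gives the exact leading constant. The proof inverts a Radon transform using Kondo's evaluation of matrix Gauss sums [Kon63].

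**Open questions.**

- For quantum queries, the first two rows of Table 1 leave a gap of a factor $(2T+1)/(T+1)<2$. Is one quantum query worth two classical ones for these problems, as it is for the trace over $\mathbb F_2$?
- What is the exact quantum tradeoff for the trace over larger fields?
- Can the optimal constant for linear systems be reached in polynomial time? Lemma 4.5 comes within a constant factor.

**Organization.** Section 2 defines the model and collects background. Section 3 proves the inequality for low-degree functions and derives a general bound on advice. Section 4 treats the three problems.

## 2 Preliminaries

Throughout, $n\ge2$, and constants in asymptotic notation do not depend on $q$. We write $\mathrm{GL}_n$ for $\mathrm{GL}_n(\mathbb F_q)$ and $\delta[\cdot]$ for an indicator. Expectations are uniform unless stated otherwise. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ denotes the operator norm. We often use
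$$\prod_{i\ge1}(1-q^{-i})>\frac14,\qquad \prod_{i\ge1}\frac{1+q^{-i}}{1-q^{-i}}<9. \tag{1}$$
In particular, more than a quarter of all $n\times n$ matrices are invertible.

### 2.1 Query algorithms with advice

An algorithm has two stages. The first sees all of $A\in\mathbb F_q^{n\times n}$ and produces an $S$-qubit state $\rho_A$. The second receives only $\rho_A$ and a classical instance, and makes at most $T$ queries to $A$. Neither stage is limited in time or workspace. We always write $s=S/\log_2q$.

A *quantum query* applies $|x,y\rangle\mapsto|x,y+Ax\rangle$. A *classical query* submits a classical vector $x$ and receives $Ax$ or $A^\top x$, as the algorithm chooses. Quantum computation is allowed between classical queries. An algorithm has *bounded error* if it is correct with probability at least $2/3$ for every allowed matrix and every instance.

The second stage can be run with any matrix and any advice state, even when its correctness is promised only for invertible matrices. Our proofs rely on this.

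### 2.2 The polynomial method

Fix a nontrivial additive character $e$ of $\mathbb F_q$, and let $\chi_Z(A)=e(\operatorname{tr}Z^\top A)$. A function $g$ from $\mathbb F_q^{n\times N}$ to a finite-dimensional Hilbert space has a Fourier expansion $g=\sum_Z\hat g(Z)\chi_Z$. Its *degree*, or Fourier rank, is the largest rank of a matrix $Z$ with $\hat g(Z)\ne0$. Since rank is subadditive, the degree of a product is at most the sum of the degrees.

The indicator
$$\delta[Ax=b]=\mathbb E_y\,e(-y^\top b)\chi_{yx^\top}(A)$$
has degree at most $1$, and so does $\delta[A^\top x=b]$. The following form of the polynomial method is standard; compare [CHL21, Section 4.1] and [Chi26].

**Lemma 2.1.** Fix the second stage of a $T$-query algorithm and an instance. There are positive semidefinite operators $H_o(A)$ on $\mathbb C^{2^S}$, with $\sum_oH_o(A)=I$ for every $A$, such that the algorithm outputs $o$ on advice $\rho$ with probability $\operatorname{tr}(\rho H_o(A))$. Each $H_o$ has degree at most $2T$. If the queries are classical, it has degree at most $T$.

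*Proof.* In the Fourier basis of the answer register, a quantum query multiplies $|x,y\rangle$ by $\chi_{yx^\top}(A)$. After deferring measurements, the isometry from the advice to the final state therefore has degree at most $T$. Conjugating the projector for output $o$ by this isometry gives $H_o$.

With classical queries, $H_o(A)$ is a sum over transcripts. Each term is a fixed operator multiplied by the indicator that $A$ agrees with the transcript. That indicator is a product of at most $T$ functions of degree at most $1$. ∎

### 2.3 Matrix Gauss sums

**Theorem 2.2** (Kondo [Kon63])**.** For every irreducible complex representation $\pi$ of $\mathrm{GL}_j$, the operator $\sum_{M\in \mathrm{GL}_j}e(\operatorname{tr}M)\pi(M)$ is a scalar of absolute value $q^{(j^2-k)/2}$ for some integer $0\le k\le j$.

We use this to construct an inversion kernel. The kernel is closely related to the idempotents in Kovács's decomposition of the semigroup algebra of matrices [Kov92]. What we need is the norm bound in part (c).

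**Lemma 2.3.** For each $j\ge0$ there is a function $\kappa\colon\mathbb F_q^{j\times j}\to\mathbb C$ with the following properties.

(a) If $L$ is invertible, then $\kappa(L)=q^{j^2}\delta[L=I]$.

(b) For every $L$ and every nonzero $z\in\mathbb F_q^j$, we have $\mathbb E_{w\in\mathbb F_q^j}\,\kappa(L+zw^\top)=0$.

(c) For every $N$ and every vector-valued function $f$ on $\mathbb F_q^{N\times j}$,
$$\sum_{X\in\mathbb F_q^{j\times N}}\big|\mathbb E_Q\,\kappa(XQ)f(Q)\big|^2\le q^{j^2+j}\,\mathbb E_Q|f(Q)|^2 .$$

*Proof.* For $j=0$ take $\kappa=1$. Otherwise let $G=\sum_Me(\operatorname{tr}M)\,M$ in the complex group algebra of $\mathrm{GL}_j$. By Theorem 2.2, $G$ is invertible, and $q^{j^2}G^{-1}$ has norm at most $q^{j(j+1)/2}$ in every unitary representation. Write $q^{j^2}G^{-1}=\sum_{E\in \mathrm{GL}_j}\gamma(E)E^{-1}$ and define
$$\kappa(L)=\sum_{E\in \mathrm{GL}_j}\gamma(E)\,e(\operatorname{tr}EL).$$

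For invertible $L$, this is the coefficient of $L$ in $(q^{j^2}G^{-1})G$, which proves (a). Part (b) holds because $\operatorname{tr}(Ezw^\top)=w^\top Ez$ and $Ez\ne0$.

For (c), put $F(X)=\mathbb E_Q\,e(\operatorname{tr}XQ)f(Q)$. Parseval's identity gives $\sum_X|F(X)|^2=\mathbb E_Q|f(Q)|^2$. Moreover,
$$\mathbb E_Q\,\kappa(XQ)f(Q)=\sum_E\gamma(E)F(EX).$$
The right side is $q^{j^2}G^{-1}$ applied to $F$ in the unitary representation $(MF)(X)=F(M^{-1}X)$, so the norm bound gives (c). ∎

## 3 Low-degree functions on low-rank matrices

In this section we show that a function of degree $d$ is controlled by its values on matrices of rank at most $d$. We then apply this to powers of an operator-valued function.

### 3.1 An extrapolation inequality

For a vector-valued function $g$ on $\mathbb F_q^{n\times N}$ and an integer $m\ge0$, define
$$\mathsf M_m(g)=\mathbb E_{P\in\mathbb F_q^{n\times m},\,Q\in\mathbb F_q^{N\times m}}|g(PQ^\top)|^2,\qquad \mathsf M_\infty(g)=\mathbb E_A|g(A)|^2 .$$
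The first average involves only matrices of rank at most $m$.

**Lemma 3.1.** If $g$ has degree at most $d$, then $\mathsf M_\infty(g)\le648\,q^d\max_{m\le d}\mathsf M_m(g)$.

*Proof.* For $Q\in\mathbb F_q^{N\times m}$ and $L\in\mathbb F_q^{n\times m}$, let
$$\varphi_Q(L)=\sum_{Z:\,ZQ=L}\hat g(Z).$$
Since $\chi_Z(PQ^\top)=\chi_{ZQ}(P)$, Parseval's identity in $P$ gives
$$\mathsf M_m(g)=\mathbb E_Q\sum_L|\varphi_Q(L)|^2. \tag{2}$$
We recover $\hat g$ from the sums $\varphi_Q(L)$ and then bound the norm of the recovery map.

*The inversion formula.* Fix $j\le\min\{d,n,N\}$, and let $\kappa$ be as in Lemma 2.3. Choose one basis matrix $Y\in\mathbb F_q^{n\times j}$ for each $j$-dimensional subspace of $\mathbb F_q^n$. Every matrix of rank $j$ is uniquely $YX$, with $Y$ one of the chosen matrices and $X\in\mathbb F_q^{j\times N}$ of rank $j$. For $0\le r\le d-j$, define
$$\theta_r(Y,X)=q^{jr}\,\mathbb E_{Q_1,Q_2}\ \delta[XQ_2=0]\ \kappa(XQ_1)\ \varphi_{[Q_1\,Q_2]}([Y\ 0]),$$
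where $Q_1\in\mathbb F_q^{N\times j}$ and $Q_2\in\mathbb F_q^{N\times r}$. Define numbers $c_r$ by
$$\sum_{r=0}^{d-j}c_ry^r=\prod_{i=1}^{d-j}\frac{y-q^{-i}}{1-q^{-i}} .$$
By (1), $\sum_r|c_r|<9$. We claim that
$$\hat g(YX)=\sum_{r=0}^{d-j}c_r\,\theta_r(Y,X). \tag{3}$$

Let $Z$ have rank at most $d$. The coefficient of $\hat g(Z)$ in $\theta_r(Y,X)$ is $\alpha_r\beta$, where
$$\alpha_r=q^{jr}\Pr_{Q_2}[XQ_2=0,\ ZQ_2=0],\qquad \beta=\mathbb E_{Q_1}\,\kappa(XQ_1)\,\delta[ZQ_1=Y].$$

Suppose some $a\in\ker Z$ has $Xa\ne0$. Replacing $Q_1$ by $Q_1+aw^\top$ for uniform $w$ preserves its distribution and leaves $ZQ_1$ unchanged. Lemma 2.3(b) then gives $\beta=0$.

Otherwise $\ker Z\subseteq\ker X$. Then $\operatorname{rank}Z=j+i$ with $0\le i\le d-j$, and $\alpha_r=q^{-ri}$. Hence $\sum_rc_r\alpha_r=\delta[i=0]$.

If $i=0$, then $Z=Y'X$ for some $Y'$. The equation $Y'XQ_1=Y$ forces $XQ_1$ to be invertible, so by Lemma 2.3(a) only $XQ_1=I$ contributes to $\beta$. This event has probability $q^{-j^2}$, giving $\beta=\delta[Y'=Y]$. This proves (3).

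*The norm bound.* Put $m=j+r\le d$. Apply the Cauchy–Schwarz inequality in $Q_2$, using $\Pr[XQ_2=0]=q^{-jr}$, and then apply Lemma 2.3(c). This gives
$$\sum_X|\theta_r(Y,X)|^2\le q^{jr}q^{j^2+j}\,\mathbb E_Q|\varphi_Q([Y\ 0])|^2=q^{jm+j}\,\mathbb E_Q|\varphi_Q([Y\ 0])|^2 .$$

For $M\in \mathrm{GL}_m$ we have $\varphi_{QM}(LM)=\varphi_Q(L)$. Thus $\mathbb E_Q|\varphi_Q(L)|^2$ depends only on the column space of $L$. Each $j$-dimensional subspace is the column space of $\prod_{i<j}(q^m-q^i)\ge q^{jm}/4$ matrices $L$. Summing over $Y$ and using (2), we obtain
$$\sum_{Y,X}|\theta_r(Y,X)|^2\le4q^j\,\mathsf M_m(g).$$
By (3) and the triangle inequality,
$$\sum_{\operatorname{rank}Z=j}|\hat g(Z)|^2\le324\,q^j\max_{m\le d}\mathsf M_m(g).$$
The lemma follows by summing over $j$, since $\sum_{j\le d}q^j\le2q^d$. ∎

A similar bound holds with any $\mathsf M_N$ in place of $\mathsf M_\infty$.

**Theorem 3.2.** If a vector-valued function $g$ on $\mathbb F_q^{n\times n}$ has degree at most $d$, then for every $N\in\{0,1,2,\dots,\infty\}$,
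$$\mathsf M_N(g)\le q^{2d+10}\max_{m\le d}\mathsf M_m(g).$$

*Proof.* The case $N=0$ is trivial, and $N=\infty$ follows from Lemma 3.1. Otherwise fix $Q_0\in\mathbb F_q^{n\times N}$. The function $B\mapsto g(BQ_0^\top)$ on $\mathbb F_q^{n\times N}$ has degree at most $d$. Apply Lemma 3.1 to it, bound the maximum by a sum, and average over $Q_0$:
$$\mathsf M_N(g)\le648\,q^d\sum_{m=0}^d\mathbb E_{P,Q,Q_0}|g(PQ^\top Q_0^\top)|^2,$$
where $P\in\mathbb F_q^{n\times m}$ and $Q\in\mathbb F_q^{N\times m}$.

Condition on $Q$, and let $t\le m$ be its rank. Write $Q^\top=UW^\top$, where $U$ and $W$ each have $t$ independent columns. Then $PU$ and $Q_0W$ are independent uniform $n\times t$ matrices, so the conditional expectation equals $\mathsf M_t(g)$. Finally, $648(d+1)q^d\le q^{2d+10}$. ∎

### 3.2 A general bound on advice

The next theorem is the source of our lower bounds for linear systems and singularity.

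**Theorem 3.3.** Let $D\ge1$, and let $V$ map $\mathbb F_q^{n\times n}$ to Hermitian operators on $\mathbb C^{2^S}$. Suppose that $V$ has degree at most $D$ and that
$$\|V(A)\|\le q^{\operatorname{rank}A-n}\qquad\text{for every }A. \tag{4}$$
Then
$$\log_q\ \mathbb E_{A\in \mathrm{GL}_n}\|V(A)\|\le\sqrt{Ds}-n+2\sqrt{Dn}+2D+6 .$$

*Proof.* We may assume $\sqrt{Ds}\le n$, since otherwise the claim follows from $\|V(A)\|\le1$. Let
$$a_j=\sup_{N\in\{0,1,\dots,\infty\}}\mathsf M_N(V^j),$$
where operators carry the Frobenius norm. Then $a_0=2^S=q^s$.

Fix an integer $h\ge1$ and let $j\ge h$. The function $V^j$ has degree at most $jD$. If $\operatorname{rank}A\le jD$, then (4) gives
$$|V(A)^j|\le q^{h(jD-n)}\,|V(A)^{j-h}|.$$
Theorem 3.2 therefore yields
$$a_j\le q^{2jD+10+2h(jD-n)}\,a_{j-h}.$$
Applying this for $j=h,2h,\dots,h^2$, we find
$$a_{h^2}\le q^{\,s+Dh^2(h+1)^2+10h-2h^2n}.$$

Since $V(A)$ is Hermitian, $\|V(A)\|^{2h^2}\le|V(A)^{h^2}|^2$. Jensen's inequality and (1) now give
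$$\big(\mathbb E_{A\in \mathrm{GL}_n}\|V(A)\|\big)^{2h^2}\le4a_{h^2}.$$
Hence
$$\log_q\ \mathbb E_{A\in \mathrm{GL}_n}\|V(A)\|\le\frac{s}{2h^2}+\frac{D(h+1)^2}{2}+6-n .$$

Let $x=(s/D)^{1/4}$ and take $h=\lfloor x\rfloor+1$. The first two terms sum to at most $\sqrt{Ds}+2Dx+2D$. The theorem follows because $Dx=(D\sqrt{Ds})^{1/2}\le\sqrt{Dn}$. ∎

## 4 Linear algebra with advice

We now treat linear systems (Section 4.1), determinant and rank (Section 4.2), and trace (Section 4.3). In the first two subsections we set
$$D=\begin{cases}T+1&\text{for classical queries},\\ 2T+1&\text{for quantum queries}.\end{cases}$$

### 4.1 Solving linear systems

The lower bound comes from the observation that a random system with a low-rank matrix rarely has a solution.

**Theorem 4.1.** Suppose an algorithm with $T$ queries and $s\log_2q$ qubits of advice solves $Ax=b$ with probability $\epsilon$, for uniform $A\in \mathrm{GL}_n$ and $b\in\mathbb F_q^n$. Then
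$$\log_q\epsilon\le\sqrt{Ds}-n+2\sqrt{Dn}+2D+6 .$$

*Proof.* Let $H_{b,x}(A)$ be the operator from Lemma 2.1 for instance $b$ and output $x$. Define
$$V(A)=\mathbb E_b\sum_x\delta[Ax=b]\,H_{b,x}(A).$$
This function has degree at most $D$. For each $b$, the inner sum lies between $0$ and $I$, and it vanishes unless $b$ is in the image of $A$. Thus (4) holds. Since $\epsilon=\mathbb E_{A\in \mathrm{GL}_n}\operatorname{tr}(\rho_AV(A))$, Theorem 3.3 gives the result. ∎

For the upper bound, the advice names a preconditioner $C$ for which $I-AC$ is nilpotent with short Jordan blocks. This is a linear analogue of cutting a permutation into short paths, as in [Hel80].

**Lemma 4.2.** Let $\ell=T+1\le n$ and let $1\le c\le\lceil n/\ell\rceil$ be an integer. There is a deterministic algorithm with $T$ queries of the form $x\mapsto Ax$ and classical advice of size
$$s\le\min\{cn,\ c^2\ell+n\}+O(\log n)$$
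with the following guarantee. For every $A\in \mathrm{GL}_n$, it solves $Ax=b$ for all $b$ in some subspace of dimension $\min\{c\ell,n\}$.

*Proof.* Let $J$ be nilpotent, with $c-1$ Jordan blocks of size $\ell$ and one of size $n-(c-1)\ell$. Then $\dim\ker J^\ell=\min\{c\ell,n\}$. If $\lambda_1,\dots,\lambda_c$ are the block sizes, the matrices commuting with $J$ form a space of dimension
$$z=\sum_{i,k}\min\{\lambda_i,\lambda_k\}\le\min\{cn,\ c^2\ell+n\}.$$
The conjugacy class $\mathcal C$ of $I-J$ therefore has density at least $q^{-z}$ in $\mathrm{GL}_n$.

Choose $t=\lceil q^zn^2\ln q\rceil$ independent uniform matrices $C_1,\dots,C_t\in \mathrm{GL}_n$. For a fixed invertible $A$, the probability that no $AC_i$ lies in $\mathcal C$ is at most $q^{-n^2}$. Since $|\mathrm{GL}_n|<q^{n^2}$, some list works for every $A$. We build this list into the algorithm. The advice is an index $i$ with $AC_i\in\mathcal C$, so $s\le z+O(\log n)$.

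Put $E=I-AC_i$, which is similar to $J$. The algorithm computes $Eb,E^2b,\dots,E^Tb$ with one query each and outputs
$$x=C_i(b+Eb+\dots+E^Tb).$$
Then $Ax=b-E^\ell b$, so the output is correct for all $b\in\ker E^\ell$. ∎

For classical queries the two bounds meet.

**Theorem 4.3.** Let $0\le T<n$, and let $\epsilon^*$ be the best probability of solving $Ax=b$, for uniform $A\in \mathrm{GL}_n$ and $b\in\mathbb F_q^n$, with $T$ classical queries and advice of size $s$. Whether the advice is classical or quantum,
$$\log_q\epsilon^*=-\max\big\{0,\ n-\sqrt{(T+1)s}\big\}\pm O\big(\sqrt{(T+1)n}\big).$$

*Proof.* Theorem 4.1 and $\epsilon^*\le1$ give the upper bound.

For the lower bound, let $\ell=T+1$. Choose an absolute constant $K$ such that the advice in Lemma 4.2 has size at most $c^2\ell+Kn$. Take the largest $c\in\{1,\dots,\lceil n/\ell\rceil\}$ with $c^2\ell+Kn\le s$. If there is none, put $c=0$ and always output $0$. In either case the success probability is at least $q^{\min\{c\ell,n\}-n}$.

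If $c=\lceil n/\ell\rceil$, this probability is $1$. Otherwise $(c+1)^2\ell+Kn>s$, so $c\ell\ge\sqrt{\ell s}-\sqrt{K\ell n}-\ell$. ∎

Combining Theorem 4.1 with the case $c=\lceil n/\ell\rceil$ of Lemma 4.2 gives the first row of Table 1.

**Corollary 4.4.** Let $T=o(n)$. The least advice for solving invertible systems over $\mathbb F_q$ with bounded error and $T$ classical queries is $s=(1\pm o(1))n^2/(T+1)$. With $T$ quantum queries, the least advice satisfies
$$(1-o(1))\frac{n^2}{2T+1}\le s\le(1+o(1))\frac{n^2}{T+1}.$$
In both models, $o(n)$ queries suffice if and only if $s=\omega(n)$.

The list in Lemma 4.2 is exponentially long. At the cost of a constant factor, it can be replaced by a low-rank preconditioner. The ingredients are familiar from black-box linear algebra [Wie86, Vil00].

**Lemma 4.5.** For $1\le k\le n$, every invertible system over $\mathbb F_q$ can be solved with at most $2k-1$ classical queries and $4n^2/k+O(k+\log n)$ field elements of advice. Both stages use polynomially many field operations.

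*Proof.* Put $A$ in rational canonical form. Its invariant factors of degree at most $k$ all divide the largest of them, which we call $f$. Take $f=1$ if there are none.

Cut the cyclic basis of each block of size greater than $k$ into consecutive runs of length at most $k$, using at most $2n/k$ runs in all. Redefine the image of the last vector of each run so that a run of length $i$ becomes the companion block of $(t-1)^i$. The resulting matrix $B$ satisfies $\operatorname{rank}(B-A)\le2n/k$. It is annihilated by $f(t)(t-1)^k$, which has nonzero constant term. Hence $B^{-1}$ is a polynomial in $B$ of degree at most $2k-1$.

Let $C=A^{-1}B$. Store $f$ and a factorization of $C-I$, which has rank at most $2n/k$. Each multiplication by $B=AC$ costs one query, and $A^{-1}b=CB^{-1}b$. ∎

### 4.2 Determinant and rank

The advice can simply contain $\det A$, so we ask about a nearby matrix. For invertible $A$,
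$$\det(A+uv^\top)=(1+v^\top A^{-1}u)\det A. \tag{5}$$
The matrix $A+uv^\top$ has rank $n$ or $n-1$, and querying it is equivalent to querying $A$. Deciding its rank is thus the problem of [CHL21, Section 4.2], with advice computed before a rank-one change. Although the answer is a single bit, the lower bound for linear systems carries over with the same leading constant.

**Theorem 4.6.** Suppose an algorithm with $T$ queries and $s\log_2q$ qubits of advice about $A\in \mathrm{GL}_n$ decides with bounded error, given $u,v\in\mathbb F_q^n$, whether $A+uv^\top$ is singular. Then
$$\sqrt{Ds}\ge n-2\sqrt{Dn}-2D-11 .$$

*Proof.* Let $H_{u,v}(A)$ be the operator for the output "singular". Put $\sigma_{0,v}=0$, and for $u\ne0$ define
$$\sigma_{u,v}(A)=\sum_x\delta[Ax=u]\,\big(q\,\delta[v^\top x=-1]-1\big).$$
These functions have degree at most $1$. Hence
$$V(A)=\tfrac12\,\mathbb E_{u,v}\,\sigma_{u,v}(A)H_{u,v}(A)$$
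is Hermitian and has degree at most $D$.

We first check (4). Let $A$ have rank $m$ and kernel $K$. The weight $\sigma_{u,v}(A)$ vanishes unless $u=Ax_0$ for some $x_0\notin K$. It also vanishes unless $v\in K^\perp$, since otherwise $v^\top x$ is equidistributed over $x\in x_0+K$. Both conditions hold with probability at most $q^{2(m-n)}$.

When they hold,
$$\sigma_{u,v}(A)=q^{n-m}\big(q\,\delta[v^\top x_0=-1]-1\big).$$
Since $x_0\notin K$, the value $v^\top x_0$ is uniform for uniform $v\in K^\perp$. The conditional mean of $|\sigma_{u,v}(A)|$ is therefore $2(1-1/q)q^{n-m}$. It follows that $\|V(A)\|\le q^{m-n}$.

Now let $A$ be invertible and $u\ne0$. By (5), the weight is $q-1$ on the $1/q$ fraction of vectors $v$ that make $A+uv^\top$ singular, and $-1$ on the rest. Correctness gives
$$\mathbb E_v\,\sigma_{u,v}(A)\operatorname{tr}(\rho_AH_{u,v}(A))\ge\Big(1-\frac1q\Big)\Big(\frac23-\frac13\Big)\ge\frac16 .$$
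Since $\Pr[u\ne0]\ge1/2$, we get $\|V(A)\|\ge1/24>q^{-5}$ for every invertible $A$. Theorem 3.3 completes the proof. ∎

Conversely, by (5), one linear solve and the stored value $\det A$ determine the new determinant and rank.

**Corollary 4.7.** For $T=o(n)$, the bounds of Corollary 4.4 also hold for deciding singularity, computing the rank, or computing the determinant of a rank-one update of a preprocessed invertible matrix.

### 4.3 Trace

Finally, we consider computing $\operatorname{tr}(B^\top A)$, where $B$ is revealed after $A$ has been preprocessed. The instance $B=I$ is the trace problem of [CHL21]. Here advice of size $o(n^2)$ does not remove the linear lower bound. Over $\mathbb F_2$, the factor of two that [CHL21] found for quantum queries persists along the whole tradeoff.

**Theorem 4.8.** Let $d=T$ for classical queries and $d=2T$ for quantum queries, and suppose $d\le n$. Computing $\operatorname{tr}(B^\top A)$ over $\mathbb F_q$ with bounded error and $T$ queries requires
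$$S\ge(n-d)^2\log_2q-6$$
qubits of advice. Over $\mathbb F_2$, it can be done without error using at most $(n-d)^2+2\log_2n+3$ classical bits of advice.

*Proof.* Let $R_d$ be the set of matrices of rank at most $d$, and let $\eta=|R_d|/q^{n^2}$. By (1), the number of $d$-dimensional subspaces of $\mathbb F_q^n$ is between $q^{d(n-d)}$ and $4q^{d(n-d)}$. Counting matrices by column space gives
$$\tfrac14\,q^{-(n-d)^2}\le\eta\le4\,q^{-(n-d)^2}. \tag{6}$$

*Lower bound.* Let $H_{B,c}$ be the operator for instance $B$ and output $c\in\mathbb F_q$, and put $F_B=\sum_ce(c)H_{B,c}$. Then $F_B$ has degree at most $d$, and $\|F_B(A)\|\le1$ for all $A$. Define
$$G(A)=\mathbb E_B\,\overline{\chi_B(A)}\,F_B(A).$$
Correctness implies $\operatorname{Re}\operatorname{tr}(\rho_AG(A))\ge1/3$, so $|G(A)|\ge1/3$ for every $A$.

On the other hand, $\hat G(Y)=q^{-n^2}\sum_{Z\in R_d}\hat F_{Z-Y}(Z)$. Parseval's identity and the Cauchy–Schwarz inequality give
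$$\frac19\le\sum_Y|\hat G(Y)|^2\le q^{-2n^2}|R_d|\sum_{B,Z}|\hat F_B(Z)|^2\le\eta\,2^S .$$
By (6), $2^S\ge q^{(n-d)^2}/36$.

*Upper bound.* Let $q=2$. We find a subspace $W$ with $W+R_d=\mathbb F_2^{n\times n}$ by the standard greedy construction of linear covering codes [CHLL97]. Suppose that a fraction $p$ of all matrices lies outside $W+R_d$. Adding a uniform generator to $W$ makes the expected uncovered fraction $p^2$. Thus some choice of $k$ generators leaves a fraction at most $(1-\eta)^{2^k}$ uncovered. This is less than $2^{-n^2}$ once $\eta2^k\ge n^2$. By (6), we may take $k\le(n-d)^2+2\log_2n+3$.

The advice lists $\operatorname{tr}(C^\top A)$ for each generator $C$. Given $B$, write $B=B_0+Z$ with $B_0\in W$ and $Z=\sum_{i=1}^dy_ix_i^\top$. The advice determines $\operatorname{tr}(B_0^\top A)$, so it remains to compute $\sum_iy_i^\top Ax_i$. Classically, this takes $d=T$ queries.

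For quantum queries we use the interference step of [CHL21, Section 4.1]. Prepare
$$\frac1{\sqrt2}\Big(|0\rangle\bigotimes_{i=1}^{T}|x_i,y_i\rangle+|1\rangle\bigotimes_{i=T+1}^{2T}|x_i,y_i\rangle\Big),$$
and apply the phase query $|x,y\rangle\mapsto(-1)^{y^\top Ax}|x,y\rangle$ to each of the $T$ register pairs. The two branches acquire relative sign $(-1)^{\sum_iy_i^\top Ax_i}$. The two possible states are orthogonal, so a measurement reveals the sum with certainty. ∎
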